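\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for\\ Pipelined Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient coding protects distributed training from slow workers at the price of redundant computation. Pipelined gradient coding (PGC), due to Su and Li, avoids this price by reusing gradients from recent steps. Its geometric convergence was derived separately for fractional repetition (FR) and cyclic repetition (CR), through four lemmas and an assumption that stale gradients stay close to the current one. In this paper, we prove both convergence theorems by one short argument with no auxiliary lemmas. The argument follows a single randomly chosen summand of the update, so it uses neither the dataset placement nor independence between workers. It also dispenses with the staleness assumption, and accounts for a correlation that the original proofs omit. For a $\lambda$-strongly convex objective, it gives the rate $1-\eta\lambda$ on a range of learning rates $\eta$ that contains both original ranges and does not shrink with the number of workers.
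\end{abstract}

\section{Introduction}

Large models are commonly trained by splitting the dataset into partitions, letting $n$ \emph{workers} compute gradients on them, and letting a \emph{master} combine the results. One slow worker, or \emph{straggler}, can then hold up an entire step. Gradient coding (GC)~\cite{Tandon} lets the master proceed without $s$ workers, provided that every worker processes $c=s+1$ partitions in every step.

Su and Li~\cite{SuLi} introduced pipelined gradient coding (PGC) to remove this factor of $c$. A PGC worker recomputes one of its $c$ gradients per step and takes the others from memory. The main theoretical results of~\cite{SuLi} are two geometric convergence theorems, one for fractional repetition (FR) and one for cyclic repetition (CR). Each has its own lemma decomposing the gradient error, its own second-moment lemma based on independence, and its own hypothesis on the error caused by staleness.

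In this paper, we replace these four lemmas and two concluding arguments by a single proof. Under either placement, the master's direction is an average of stored gradients, and it suffices to analyze one of them, drawn at random. The descent inequality for that gradient contains a negative multiple of the squared norm of the stale true gradient. The original proofs discard this surplus. We keep it, and show that over the course of training it pays for all the error due to staleness.

The resulting theorem has fewer hypotheses and a better rate, and both theorems of~\cite{SuLi} follow with their original constants. Their printed statements need two small clarifications, without which they are false; Sec.~\ref{sec:background} gives these.

\section{Related Work}

The only earlier analysis of PGC that we know of is~\cite{SuLi}. It is close to the analysis of asynchronous stochastic gradient descent (SGD) by Dutta \emph{et al.}~\cite{Dutta}, where the relative staleness assumption already appears. Expanding the descent term by the polarization identity, as we also do, is standard in this line of work~\cite{Lian,Dutta}, and Lian \emph{et al.}~\cite{Lian} use the resulting negative term to absorb bounded delays. Asynchronous SGD, however, applies each stochastic gradient once, whereas PGC applies it up to $c$ times. For $c=1$ nothing is stale, and our theorem is the classical bound for SGD~\cite[Thm.~4.6]{Bottou}.

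Reuse of gradients is the defining feature of incremental aggregated gradient methods~\cite{Blatt,Gurbuzbalaban}, and we borrow three ideas from their analysis. The first is to bound the staleness error by the most recent updates~\cite{Gurbuzbalaban}. The second is to sum a delayed recursion with geometric weights, as in Aytekin, Feyzmahdavian, and Johansson~\cite[Lemma~1]{Aytekin}; see also~\cite{FJ}. The third is due to Wang \emph{et al.}~\cite{Wang}, who observe that reused noise is correlated with the current iterate, and invoke unbiasedness at the earlier iterate instead.

These works allow heterogeneous component functions, which the model of~\cite{SuLi} does not, but their stated bounds do not give the PGC theorems. The main result of~\cite{Wang} is an $O(1/t)$ rate with decreasing learning rates. The short proof of Zhu, Heath, and Mitra~\cite{Zhu} treats exact component gradients, and obtains the factor $1-\eta\lambda/4$ through a Lyapunov function and a separate burn-in estimate. Our contribution is to combine the borrowed ideas into a direct argument that covers both PGC schemes from the first step on, with no loss in the constants.

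\section{Preliminary and Motivation}
\label{sec:background}

Let $F:\mathbb{R}^p\to\mathbb{R}$ be $\lambda$-strongly convex with $L$-Lipschitz gradient and minimizer $\beta^*$. We use the standard consequences~\cite[Sec.~4]{Bottou} that $0<\lambda\le L$ and, for all $x$ and $y$,
\begin{gather}
F(y)\le F(x)+\nabla F(x)^{\top}(y-x)+\tfrac{L}{2}\|y-x\|_2^2,\label{eq:smooth}\\
\|\nabla F(x)\|_2^2\ge 2\lambda\,(F(x)-F(\beta^*)).\label{eq:pl}
\end{gather}
Training starts at a fixed $\beta^{(0)}$, and we write
\[
\Delta_t=\E[F(\beta^{(t)})]-F(\beta^*).
\]

There are $n$ partitions, and each worker holds $c\le n$ of them. Under FR, the workers form $n/c$ groups, and the members of a group hold the same partitions. Under CR, each worker holds $c$ cyclically consecutive partitions. A PGC worker computes all $c$ of its gradients at step $0$ and afterwards refreshes them in rotation, one per step. As in~\cite{SuLi}, it does so even in steps in which it straggles.

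Theorems~1 and~2 of~\cite{SuLi} assert that, for $\eta\le 1/(LK)$,
\begin{equation}
\Delta_t\le\Big(1-\frac{\lambda(1-\gamma)}{LK}\Big)^{t}\Delta_0,
\label{eq:source}
\end{equation}
where $K=n(n+\xi)$ for FR and $K=nc+\xi$ for CR. Here $\xi\in[0,1)$ bounds the relative variance of each stochastic gradient. The parameter $\gamma\in[0,1)$ bounds the relative mean-square distance from $\nabla F(\beta^{(t)})$ to each stale true gradient (FR) or to their average (CR). We make three observations, each illustrated with $F(\beta)=\beta^2/2$ and $\beta^{(0)}=1$.

\textbf{The rate must depend on $\eta$.}
Take $n=c=1$, $\xi=\gamma=0$, and $\eta=1/2$. Then~\eqref{eq:source} claims $\Delta_1=0$, whereas $\Delta_1=\Delta_0/4$. The proofs in~\cite{SuLi} substitute $\eta=1/(LK)$ near the end. Without that substitution their claim reads
\begin{equation}
\Delta_t\le\big(1-\eta\lambda(1-\gamma)\big)^t\Delta_0
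\quad\text{for } 0<\eta\le\frac{1}{LK},
\label{eq:target}
\end{equation}
which is~\eqref{eq:source} at the largest learning rate. This is our target.

\textbf{Unbiasedness is required.}
It is assumed in the lemmas of~\cite{SuLi} but not repeated in the theorems. Take $n=c=1$, $\gamma=0$, $\xi=1/4$, $\eta=4/5$, and the biased estimate $\beta/2$ of the gradient. Then $\Delta_1/\Delta_0=9/25$, which exceeds the factor $1/5$ in~\eqref{eq:source}. We therefore keep this assumption.

\textbf{Reused noise does not cancel.}
Lemmas~1 and~3 of~\cite{SuLi} drop the cross term between staleness and noise because the noise has mean zero. But stored noise has already influenced the current iterate. Take FR with $n=c=2$ and initial gradients $1+\varepsilon_0$ and $1+\varepsilon_1$, where the $\varepsilon_i$ are independent with mean zero and variance $\xi>0$. Then $\beta^{(1)}-\beta^{(0)}=-\eta(1+(\varepsilon_0+\varepsilon_1)/2)$. Step~$1$ reuses $1+\varepsilon_1$, and
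\[
\E\big[(\nabla F(\beta^{(1)})-\nabla F(\beta^{(0)}))\,\varepsilon_1\big]=-\eta\xi/2\ne0 .
\]
A proof of~\eqref{eq:target} has to control this term, so condensing the original argument would not suffice.

\section{Pipelined Gradient Coding with\\ Fractional and Cyclic Repetition}

\subsection{Coding Scheme}

We first put the two schemes of~\cite[Secs.~IV-A and~V-B]{SuLi} in a common form. Set $\beta^{(t)}=\beta^{(0)}$ for $t<0$. At step $t$, worker $j$ holds stochastic gradients $g^{(t)}_{j,0},\ldots,g^{(t)}_{j,c-1}$, where $g^{(t)}_{j,l}$ was computed at $\beta^{(t-l)}$, and it sends their sum. The master uses the messages from a set $J^{(t)}$ of workers and computes
\begin{equation}
\begin{gathered}
\hat g^{(t)}=\frac{1}{c\,|J^{(t)}|}\sum_{j\in J^{(t)}}\sum_{l=0}^{c-1}g^{(t)}_{j,l},\\
\beta^{(t+1)}=\beta^{(t)}-\eta\hat g^{(t)} .
\end{gathered}
\label{eq:update}
\end{equation}
For FR, $J^{(t)}$ contains one worker from each of the $n/c$ groups. For CR, it consists of the first $n-s$ workers to respond.\footnote{Exact GC decoding at step $0$, an option in~\cite{SuLi}, amounts to letting $J^{(0)}$ contain all workers. We only need $|J^{(t)}|$ to be non-random.}

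The probabilistic model of~\cite{SuLi}, with the conditioning made explicit, gives the following for all fixed $t\ge0$, $j$, and $l$.

\smallskip
\noindent\textbf{(A1)} $\E[g^{(t)}_{j,l}\mid\beta^{(t-l)}]=\nabla F(\beta^{(t-l)})$.

\smallskip
\noindent\textbf{(A2)} $\E\|g^{(t)}_{j,l}-\nabla F(\beta^{(t-l)})\|_2^2\le\xi\,\E\|\nabla F(\beta^{(t-l)})\|_2^2$.

\smallskip
\noindent\textbf{(A3)} The probability that $j\in J^{(t)}$ is unchanged by conditioning on $\beta^{(0)},\ldots,\beta^{(t)}$ and the gradients held at step $t$.

\smallskip
For FR, all members of a group send the same message, so $J^{(t)}$ can be taken to be a fixed set and (A3) is automatic. For CR, (A3) is the straggler model behind~\cite[Eq.~(2)]{SuLi}, in which the probability is $(n-s)/n$.

\subsection{Convergence Analysis}

\begin{theorem}
\label{thm:main}
Let $F$ be $\lambda$-strongly convex with $L$-Lipschitz gradient, and let (A1)--(A3) hold with $\xi\in[0,1]$. If
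\begin{equation}
0<\eta L\le\frac{1}{\max\{1+\xi,\ (c-1)(4+\xi)\}},
\label{eq:step}
\end{equation}
then the iterates~\eqref{eq:update} satisfy, for every $t\ge0$,
\[
\E[F(\beta^{(t)})]-F(\beta^*)\le(1-\eta\lambda)^t\big(F(\beta^{(0)})-F(\beta^*)\big).
\]
\end{theorem}

Theorem~\ref{thm:main} says that the pipeline restricts the learning rate but otherwise leaves the classical bound for SGD intact. It has no staleness hypothesis, and the noise may be correlated across workers, as happens when replicas of a partition use the same samples. Appendix~\ref{app:main} contains the whole proof.

\begin{corollary}[Theorems~1 and~2 of~\cite{SuLi}]
\label{cor:source}
Let $F$ and the gradients be as in Theorem~\ref{thm:main}, and let $K=n(n+\xi)$ for FR and $K=nc+\xi$ for CR. Then~\eqref{eq:target} holds for every $\gamma\in[0,1)$. Moreover, \eqref{eq:source} holds whenever $(1-\gamma)/(LK)\le\eta\le1/(LK)$.
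\end{corollary}

Corollary~\ref{cor:source} only requires comparing the ranges of $\eta$, which we do in Appendix~\ref{app:source}. The new range can be much wider. For $n=12$, $c=2$, and $\xi=0$, the original limits are $1/(144L)$ for FR and $1/(24L)$ for CR, while~\eqref{eq:step} allows $1/(4L)$ for both. In particular, FR also satisfies the bound stated for CR, so the gap between the two original bounds does not explain the empirical advantage of CR reported in~\cite{SuLi}.

\section{Conclusion}

We derived both convergence theorems for PGC from one descent inequality and one weighted sum. The proof handles the correlation created by reusing gradients, and shows that the staleness assumption, the independence of workers, and the dependence of the learning rate on $n$ can all be removed.

\begin{thebibliography}{99}

\bibitem{Tandon}
R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017, pp. 3368--3376.

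\bibitem{SuLi}
X.~Su and J.~Li, ``Pipelined gradient coding,'' arXiv:2607.20739, 2026.

\bibitem{Dutta}
S.~Dutta, G.~Joshi, S.~Ghosh, P.~Dube, and P.~Nagpurkar, ``Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD,'' in \emph{Proc. AISTATS}, 2018, arXiv:1803.01113.

\bibitem{Lian}
X.~Lian, Y.~Huang, Y.~Li, and J.~Liu, ``Asynchronous parallel stochastic gradient for nonconvex optimization,'' in \emph{Advances in Neural Information Processing Systems}, vol.~28, 2015.

\bibitem{Bottou}
L.~Bottou, F.~E. Curtis, and J.~Nocedal, ``Optimization methods for large-scale machine learning,'' \emph{SIAM Review}, vol.~60, no.~2, pp. 223--311, 2018.

\bibitem{Blatt}
D.~Blatt, A.~O. Hero, and H.~Gauchman, ``A convergent incremental gradient method with a constant step size,'' \emph{SIAM J. Optim.}, vol.~18, no.~1, pp. 29--51, 2007.

\bibitem{Gurbuzbalaban}
M.~G\"urb\"uzbalaban, A.~Ozdaglar, and P.~A. Parrilo, ``On the convergence rate of incremental aggregated gradient algorithms,'' \emph{SIAM J. Optim.}, vol.~27, no.~2, pp. 1035--1048, 2017.

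\bibitem{Aytekin}
A.~Aytekin, H.~R. Feyzmahdavian, and M.~Johansson, ``Analysis and implementation of an asynchronous optimization algorithm for the parameter server,'' arXiv:1610.05507, 2016.

\bibitem{FJ}
H.~R. Feyzmahdavian and M.~Johansson, ``Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees,'' arXiv:2109.04522, revised 2023.

\bibitem{Wang}
X.~Wang, C.~Jin, H.-T. Wai, and Y.~Gu, ``Linear speedup of incremental aggregated gradient methods on streaming data,'' arXiv:2309.04980, 2023.

\bibitem{Zhu}
F.~Zhu, R.~W. Heath~Jr., and A.~Mitra, ``A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms,'' in \emph{Proc. ICML}, 2026, arXiv:2602.05304.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For random vectors, write $\langle X,Y\rangle=\E[X^{\top}Y]$ and $\|X\|^2=\langle X,X\rangle$. All norms below are finite, by induction on $t$ using (A2) and the Lipschitz bound. Put $h=\eta L$ and $\rho=1-\eta\lambda\ge0$.

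\textbf{One step.}
At step $t$, draw $(j,l)$ uniformly from $J^{(t)}\times\{0,\ldots,c-1\}$. Define the current gradient, the stale gradient, their difference, and the noise by
\begin{align*}
a_t&=\nabla F(\beta^{(t)}), & b_t&=\nabla F(\beta^{(t-l)}),\\
d_t&=a_t-b_t, & e_t&=g^{(t)}_{j,l}-b_t .
\end{align*}
By (A3), the pair $(j,l)$ is independent of the iterates so far and of the stored gradients. Hence (A1) and (A2) give $\langle b_t,e_t\rangle=0$ and $\|e_t\|^2\le\xi\|b_t\|^2$. Since $\hat g^{(t)}$ is the mean of $b_t+e_t$ over the draw, Jensen's inequality and polarization give
\begin{align}
\|\hat g^{(t)}\|^2&\le(1+\xi)\|b_t\|^2,\label{eq:moment}\\
2\langle a_t,\hat g^{(t)}\rangle&=\|a_t\|^2+\|b_t\|^2-\|d_t\|^2+2\langle d_t,e_t\rangle.\notag
\end{align}
By~\eqref{eq:smooth}, $\Delta_{t+1}\le\Delta_t-\eta\langle a_t,\hat g^{(t)}\rangle+\frac{\eta h}{2}\|\hat g^{(t)}\|^2$, and by~\eqref{eq:pl}, $\|a_t\|^2\ge2\lambda\Delta_t$. Therefore
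\begin{align*}
\Delta_{t+1}\le\rho\Delta_t+\frac{\eta}{2}\Big[&\|d_t\|^2-2\langle d_t,e_t\rangle\\
&-\big(1-h(1+\xi)\big)\|b_t\|^2\Big].
\end{align*}
If $c=1$, then $d_t=0$ and $h(1+\xi)\le1$, and we are done. Otherwise let $\tau=c-1\ge1$. By~\eqref{eq:step}, $\tau h\le\frac14$ and $\tau h(1+\xi)\le\frac25$. Using $-2\langle d_t,e_t\rangle\le3\|d_t\|^2+\frac13\|b_t\|^2$ and $1-\frac25-\frac13=\frac4{15}$, we obtain
\begin{equation}
\Delta_{t+1}\le\rho\Delta_t+2\eta\Big(\|d_t\|^2-\frac1{15}\|b_t\|^2\Big).
\label{eq:descent}
\end{equation}

\textbf{Summing over steps.}
Set $\hat g^{(t)}=b_t=0$ for $t<0$, so that $\beta^{(t)}-\beta^{(t-l)}=-\eta\sum_{k=1}^{l}\hat g^{(t-k)}$. The Lipschitz bound and Cauchy--Schwarz give $\|d_t\|_2^2\le h^2l\sum_{k=1}^{\tau}\|\hat g^{(t-k)}\|_2^2$. The age $l$ has mean $\tau/2$ and is independent of these past updates, so by~\eqref{eq:moment},
\[
\|d_t\|^2\le\frac{\tau h^2(1+\xi)}{2}\sum_{k=1}^{\tau}\|b_{t-k}\|^2\le\frac1{20\tau}\sum_{k=1}^{\tau}\|b_{t-k}\|^2 .
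\]
For $1\le k\le\tau$, Bernoulli's inequality and $\lambda\le L$ give $\rho^{k}\ge1-\tau h\ge\frac34$, that is, $\rho^{-t}\le\frac43\rho^{-(t-k)}$. Since $\frac1{20}\cdot\frac43=\frac1{15}$, for every $T\ge1$ we get
\[
\sum_{t=0}^{T-1}\rho^{-t}\|d_t\|^2\le\frac1{15}\sum_{t=0}^{T-1}\rho^{-t}\|b_t\|^2 .
\]
Dividing~\eqref{eq:descent} by $\rho^{t+1}$ and summing over $0\le t<T$ thus yields $\rho^{-T}\Delta_T\le\Delta_0$. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:source}}
\label{app:source}

As $c$ is an integer and $0\le\xi\le1$,
\[
c^2+\xi-(c-1)(4+\xi)=(c-2)(c-2-\xi)\ge0 .
\]
The maximum in~\eqref{eq:step} is therefore at most $c^2+\xi\le nc+\xi\le n(n+\xi)$. So Theorem~\ref{thm:main} gives $\Delta_t\le(1-\eta\lambda)^t\Delta_0$ for every $0<\eta\le1/(LK)$, and both claims follow. \hfill$\blacksquare$

\end{document}
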